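# The Exact Scale of Wasserstein Alignment for Domain Generalization with Noisy Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately domains must be aligned for Wasserstein-based risk bounds in Domain Generalization (DG) to be informative. Lyu, Nguyen, Ishwar, Scheutz and Aeron bound the unseen risk by the square root of a Wasserstein distance between representations, and justify the required regularity by adding Gaussian noise to the encoder. With noise level $\sigma$ in dimension $d$, their bound is informative only for distances $O(\sigma d^{-1/2})$. We show that the correct scale is $\Theta(\sigma d^{-1/4})$, with no logarithmic gap. The main result is the lower bound: two cosets of a binary linear code whose noisy versions are almost mutually singular, yet lie within $O(\sigma d^{-1/4})$ in every Wasserstein distance of finite order. A matching upper bound replaces the square root by an almost linear function. For features of norm at most $M$, with $\sigma\ll M\le\sigma\sqrt d$, the scale is $\Theta(\sigma\sqrt{\sigma/M})$.

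## 1 INTRODUCTION

A predictor trained on some domains often has to work on a domain from which no data were collected. A common remedy is to learn a representation whose distribution changes little between domains. Training measures this change by a transport cost, whereas the risk of an arbitrary classifier is governed by total variation. A guarantee therefore needs an inequality that converts the first into the second.

Lyu et al. [1] obtain one from Pinsker's inequality and a result of Polyanskiy and Wu [2]. It reads $\|P-P'\|_1\le C\sqrt{\mathsf W_2(P,P')}$ for regular distributions, and it motivates their barycenter loss. They observe that adding noise $N(0,\sigma^2I_d)$ to the representation ensures regularity. With the regularity constants of [2], $C$ is then at least of order $d^{1/4}/\sqrt\sigma$. The guarantee is thus vacuous unless $\mathsf W_2=O(\sigma/\sqrt d)$.

One might hope that alignment well below the noise level is enough in every dimension. We show that it is not, and we find what is enough. The contributions are as follows.

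1. *A lower bound.* Noisy representations can be at distance $O(\sigma d^{-1/4})$ while their total variation exceeds any prescribed number below one.
2. *A matching upper bound.* A distance $o(\sigma d^{-1/4})$ forces the total variation to vanish. Both bounds have dimension-free versions in terms of the feature norm.
3. *Consequences for DG.* We sharpen the barycenter bound of [1] for noisy encoders and show that the resulting dimension factor is optimal.

## 2 Related Work

A coupling bounds the total variation between Gaussian convolutions by the $\mathsf W_1$ distance between the *unsmoothed* laws, with no dimension factor [3]. The distance in [1] is taken *after* smoothing, as in [4], and can be far smaller. For smooth densities, Chae and Walker [5] bound total variation by a power of the Wasserstein distance, with exponent approaching one as the smoothness grows. Chen and Niles-Weed [6] study both distances as the noise tends to infinity, and Jung and Gao [7] compare total variation with Hellinger distance for Gaussian mixtures. These works do not determine the dimension dependence considered here, and we know of no published lower bound on it.

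The exponent $1/4$ also governs the maximal Gaussian surface area of convex sets [8, 9]. Our construction is closer to the theory of noise-sensitive monotone functions. There, recursive majorities of growing arity are sensitive to noise of rate $n^{-1/2}$ up to a logarithmic factor [10], and Talagrand's random formula [11] attains that rate. Our function must also be the Bayes posterior of a Gaussian channel, so we cannot choose it freely. We borrow the recursion from [10], realize it by concatenated random codes, and avoid the loss at each level by using many thresholds at once.

The truncated second moment argument is familiar from the generalized random energy model [12]. The final amplification adapts the polarization of Sahai and Vadhan [13], in the version for triangular discrimination due to Berman et al. [14].

## 3 THEORETICAL ANALYSIS

A domain $v$ has an input law $\mu^{(v)}$ and a labeling rule $h^{(v)}$ with values in $[0,1]$. The seen domains are $s=1,\dots,S$, with convex weights $\lambda^{(s)}$, and the unseen domain is $u$. The representation of $x$ is $z=f(x)+\sigma Z\in\mathbb R^d$, where $Z$ is standard Gaussian. Its law is $P^{(v)}=f_\#\mu^{(v)}*\gamma_\sigma$, where $\gamma_\sigma=N(0,\sigma^2I_d)$. For a classifier $g$ and a decoder $\psi$, put
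$$R^{(v)}=\mathbb E\,\ell(g(z),h^{(v)}(x)),\qquad \mathrm{Rec}^{(v)}=\mathbb E\|\psi(z)-x\|_2,\qquad x\sim\mu^{(v)}.$$
We keep the assumptions of [1].

- **A1:** The loss $\ell$ takes values in $[0,L]$, is symmetric and $Q$-Lipschitz, and obeys the triangle inequality.
- **A2:** The rule $h^{(u)}$ is $K$-Lipschitz.

All laws have finite second moments. We write $\mathrm{TV}=\frac12\|\cdot\|_1$ and $\log=\log_2$. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.1 Upper Bound

The starting point is Lemma 1 of [1], restated for noisy encoders with the combined risk taken on the seen domain.

**Lemma 1.** *Let $\zeta^{(s)}=\mathbb E_{x\sim\mu^{(s)}}\ell(h^{(u)}(x),h^{(s)}(x))$. Then*
$$R^{(u)}\le R^{(s)}+L\,\mathrm{TV}(P^{(u)},P^{(s)})+QK(\mathrm{Rec}^{(s)}+\mathrm{Rec}^{(u)})+\zeta^{(s)}.$$

*Proof.* See Appendix A.

For $M\in[0,\infty]$ define
$$\kappa=\min\{d^{1/4},\sqrt{1+M/\sigma}\}.$$
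Let $\Psi(\epsilon)=\epsilon\ln(e/\epsilon)$ on $[0,1]$ and $\Psi=1$ on $[1,\infty)$. This function is concave and nondecreasing.

**Theorem 1.** *If $\mu,\nu$ are supported in $\{x\in\mathbb R^d:\|x\|_2\le M\}$, then*
$$\mathrm{TV}(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\le 6\,\Psi\Big(\frac\kappa\sigma\,\mathsf W_1(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\Big).$$

*Proof.* See Appendix A.

### 3.2 Lower Bound

Our main result shows that $\kappa$ has the right order.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $d\ge d_0(\varepsilon)$, there are laws $\mu,\nu$ on $\{\pm\sigma\}^d$ such that*
$$\mathrm{TV}(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\ge1-\varepsilon,\qquad \mathsf W_p(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\le C_{\varepsilon,p}\,\sigma d^{-1/4}$$
*for all $1\le p<\infty$. They are uniform on a binary linear code and on one of its cosets.*

*Proof.* See Section 4 and Appendix E.

Replacing $\nu$ by $(1-a)\mu+a\nu$ multiplies both $\mathrm{TV}$ and $\mathsf W_1$ by $a$. So Theorem 1 is also sharp at smaller distances, apart from the logarithm in $\Psi$. At a fixed level of total variation, the two bounds agree up to constants.

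**Corollary 1.** *Fix $\theta\in(0,1)$ and $1\le p<\infty$, and let $\kappa\ge\kappa_0(\theta)$. Over laws supported in the ball of radius $M$,*
$$\inf\big\{\mathsf W_p(\mu*\gamma_\sigma,\nu*\gamma_\sigma):\ \mathrm{TV}(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\ge\theta\big\}\asymp_{\theta,p}\frac\sigma\kappa .$$

**Corollary 2.** *Suppose $\|f\|_2\le M$. Let $\rho$ be the Wasserstein-2 barycenter of the $P^{(s)}$, and put $\mathsf L_{bary}=\sum_s\lambda^{(s)}\mathsf W_2^2(\rho,P^{(s)})$. Then*
$$R^{(u)}\le\sum_s\lambda^{(s)}\big(R^{(s)}+QK\,\mathrm{Rec}^{(s)}+\zeta^{(s)}\big)+QK\,\mathrm{Rec}^{(u)}+6L\,\Psi\Big(\frac\kappa\sigma\big(\sqrt{\mathsf L_{bary}}+\mathsf W_2(\rho,P^{(u)})\big)\Big).$$
*Conversely, for every $\varepsilon\in(0,1)$ and large $d$, there is an instance with $L=1$, $\mathsf L_{bary}=0$ and $\mathsf W_2(\rho,P^{(u)})\le C_\varepsilon\sigma d^{-1/4}$ in which the terms not involving $\Psi$ sum to at most $\varepsilon$, but $R^{(u)}\ge1-\varepsilon$.*

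*Proof of both corollaries.* See Appendix F.

## 4 CONSTRUCTION

By scaling, take $\sigma=1$. The DG notation is not used in this section or in Appendices B–E.

We seek a code of length $n$ whose posterior changes noticeably when a fraction $O(n^{-1/2})$ of the noise is resampled. The following picture motivates the construction. Random parity checks compare the total uncertainty of $k$ inner codes with a threshold. This multiplies sensitivity by a constant times $\sqrt k$, and the constants accumulate under iteration. A fine staircase of thresholds is nearly linear at large scales, so its losses can be made summable. Each step of the staircase needs its own message, which leads to codes with layers.

### 4.1 Layered Codes

A *layered code* of length $n$, with $m$ layers of $w$ bits, is a subspace of $\mathbb F_2^n$ together with a linear message map $v=(v_1,\dots,v_m)$ into $(\mathbb F_2^w)^m$. A codeword $x$ is observed as $Y=(-1)^x+Z$. A second observation $\tilde Y$ is obtained by resampling each coordinate of $Z$ independently with probability $t$.

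Let $\pi$ be the posterior of the message given $Y$, under the uniform prior on codewords. Multiplying the observations coordinatewise by $(-1)^x$ translates $\pi$ by $v(x)$. We therefore take the transmitted word to be zero unless stated otherwise.

Write $v_{\le a}=(v_1,\dots,v_a)$, and let $\pi^a$ be $\pi$ conditioned on $v_{\le a}=0$. Define the *surprisals*
$$I_a=-\log\pi^{a-1}(v_a=0),\qquad I=\sum_{a=1}^m I_a=-\log\pi(0).$$
A tilde denotes evaluation at $\tilde Y$.

**Lemma 2.** *Every layered code has the following properties.*

*(a) If $V$ is drawn from $\pi^a$ given $Y$, then $\pi^a(\cdot+V)$ has the same law as $\pi^a$.*

*(b) $\mathbb EI_a\le w$, $\ \Pr(I_a>w+z)\le2^{-z}$, and $\Pr(I>mw+z)\le2^{-z}$.*

*(c) If $\tau=t\sqrt n\le1$ and $0<\epsilon\le1$, then*
$$\mathbb E\|\pi^a-\tilde\pi^a\|_1\le C\sqrt{mw}\,\tau^{1/4},\qquad \Pr(|I_a-\tilde I_a|>\epsilon)\le C\sqrt{mw}\,\tau^{1/4}/\epsilon .$$

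*Proof.* See Appendix B.

Our codes are random and independent of the noise. Probabilities and norms include both sources of randomness. Let $\hat I_a$ be $I_a$ minus its conditional mean given all the random choices that define the code.

**Definition 1.** A random layered code is *$N$-good with parameters $(s,q,\alpha)$* if the following hold.

- **G1:** $m\in\{1,N^3\}$, $\ mw\le2N^{17}$, and $1\le s\le N^{14}$.
- **G2:** $\|\hat I_1\|_2\le s$, and $\|\hat I_a-\hat I_1\|_2\le N^{-10}s$ for all $a$.
- **G3:** For every $a$, the *jump event* $\{|\tilde I_a-I_a-1|\le\alpha,\ I\le N^{18},\ \tilde I\le N^{18}\}$ has probability at least $q$.

### 4.2 One Stage of the Recursion

The input is an $(N+1)$-good code. Choose $k\in\{N^{400},2N^{400}\}$ and set
$$m'=N^3,\qquad\omega=N^{11},\qquad D=\delta s\sqrt k,\qquad \delta=\begin{cases}N^{-2},&m>1,\\16,&m=1.\end{cases}$$

1. Form the product of $k$ independent copies of the input and $mN^{300}$ uncoded bits. Its layer $v_a$ consists of layer $a$ of every copy and $N^{300}$ of the uncoded bits. Let $H_a$ be the surprisal of this layer, and let $\bar H_a$ be its conditional mean given the choices defining the copies.
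2. Draw an integer $U$ uniformly from $[-mD/4,mD/4]$. Put $r_a^0=\lfloor\bar H_a+(\frac{m+1}2-a)D\rfloor$ and $r_a=r_a^0+U$.
3. For each $a$, draw $r_a+m'\omega$ independent uniform linear functionals of $v_{\le a}$. These are the *checks of layer $a$*.
4. Keep the words for which the first $r_a$ checks of every layer $a$ vanish. For $1\le j\le m'$, the new layer $j$ lists the values of checks $r_a+(j-1)\omega+1,\dots,r_a+j\omega$, for all $a$.

The output has $m'$ layers of $m\omega$ bits and length $n'=kn+mN^{300}$.

**Lemma 3.** *Let $N$ exceed an absolute constant, and suppose $\alpha\le\frac12$ and $t\sqrt n\le N^{-4000}$. Then the output is $N$-good with parameters $(s',q',\alpha+N^{-2})$, where*
$$\frac{q'}{s'\sqrt{n'}}\ \ge\ \frac{1-CN^{-2}}{1+C\delta}\cdot\frac q{s\sqrt n}.$$

*Proof.* See Appendix C.

The losses are summable, so iteration gives a sensitive posterior at the exact rate.

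**Lemma 4.** *For every large $n$, there are $t\le n^{-1/2}$, a linear code of length at most $n$, and a nonzero linear functional $\chi$ on it with the following property. For a uniform codeword $X$, the function $\varphi(y)=\mathbb E[(-1)^{\chi(X)}\mid Y=y]$ satisfies $\mathbb E(\varphi(Y)-\varphi(\tilde Y))^2\ge c$.*

*Proof.* See Appendix D.

### 4.3 From Sensitivity to Transport

For a linear code and a nonzero functional $\chi$, call the laws $P_0,P_1$ of $Y$ given $\chi(X)=0,1$ a *coset pair*.

**Lemma 5.** *For $\lambda\ge1$ and $n\ge C\lambda^C$, there is a coset pair of length at most $n$ with total variation at least $1-e^{-\lambda}$, which has a coupling $(Y^0,Y^1)$ satisfying*
$$\Pr\big(\|Y^0-Y^1\|_2\le C\lambda^Cn^{-1/4}\big)\ge\tfrac12 .$$

*Proof.* See Appendix E.

Theorem 2 follows by taking the parity of such pairs, of decreasing lengths, and moving only the first block that is cheap to move.

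## 5 CONCLUSION AND FUTURE WORK

For encoders with Gaussian noise, Wasserstein alignment controls every classifier at distances well below $\sigma d^{-1/4}$ and can fail almost completely at a constant multiple of that scale. Thus the square root in the bound of [1] can be removed at the cost of a logarithm, while a factor $d^{1/4}$ must remain. Bounding the feature norm by $M$ caps this factor at order $\sqrt{1+M/\sigma}$.

Our lower-bound constants are very large, and we make no claim about the representations that training produces in practice. The optimal logarithmic factor in Theorem 1 as the total variation tends to zero remains open, as does the case $p=\infty$ of Theorem 2.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** By A1 and A2, $\ell(g(z),h^{(u)}(x))$ differs from $\ell(g(z),h^{(u)}(\psi(z)))$ by at most $QK\|\psi(z)-x\|_2$. The latter loss depends only on $z$ and lies in $[0,L]$. Its means in the two domains therefore differ by at most $L\,\mathrm{TV}(P^{(u)},P^{(s)})$. Finally, the seen-domain mean of $\ell(g(z),h^{(u)}(x))$ is at most $R^{(s)}+\zeta^{(s)}$. ∎

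**Theorem 1.** Take $\sigma=1$. Let $\theta$ and $W$ be the total variation and the $\mathsf W_1$ distance in the statement. We may assume $0<\epsilon:=\kappa W\le1$. Let $g$ be the sign of $(\mu-\nu)*\gamma_1$, and put $r=1/(2\kappa^2)$.

We first construct a function $F$, holomorphic on $|z|\le r$, such that
$$F(0)=\theta,\qquad|F|\le2,\qquad|F(x)|\le W/\sqrt{2\pi x}\quad(0<x\le r).\tag{1}$$
We use the fact that adding further Gaussian noise of variance $x$ leaves total variation at most $W/\sqrt{2\pi x}$. This follows by coupling, since $\mathrm{TV}(N(y,xI),N(y',xI))\le\|y-y'\|_2/\sqrt{2\pi x}$.

If $\kappa=d^{1/4}$, let $F(z)=\frac12\int g\cdot((\mu-\nu)*\phi_{1+z})$, where $\phi_v(y)=(2\pi v)^{-d/2}e^{-y\cdot y/(2v)}$. Then
$$|F(z)|\le\|\phi_{1+z}\|_1=\Big(\frac{|1+z|}{\operatorname{Re}(1+z)}\Big)^{d/2}\le e^{d|z|^2}\le2,$$
and (1) holds.

Otherwise let $F(z)=\frac12\iint g(y)\,\phi_1(y-(1-z)\xi)\,d(\mu-\nu)(\xi)\,dy$. Here $|F(z)|\le e^{|z|^2M^2/2}\le2$. Up to a dilation, multiplying the signal by $1-x$ adds noise of variance $(1-x)^{-2}-1\ge x$. So (1) holds again.

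The function $\Phi(\xi)=\xi F(r\xi^2)$ is bounded by $2$ on the unit disc and by $\epsilon$ on its real diameter, and $\Phi'(0)=\theta$. In either half-disc, the harmonic measure of the arc at $\xi$ is $\frac2\pi|\arg\frac{1+\xi}{1-\xi}|\le2|\xi|$. Subharmonicity of $\ln|\Phi|$ gives $|\Phi(\xi)|\le\epsilon(2/\epsilon)^{2|\xi|}$. Cauchy's estimate on the circle of radius $1/(2\ln(e/\epsilon))$ now gives $\theta\le2e\,\Psi(\epsilon)$. ∎

## Appendix B: Proof of Lemma 2

The measure $\pi^a$ is the posterior for the subcode $\{v_{\le a}=0\}$. Likewise, $I_a$ is the surprisal of the true message $v_a$ for the subcode $\{v_{\le a-1}=0\}$. It therefore suffices to consider an arbitrary linear code with a linear message of $b\le mw$ bits. Transmit a uniform codeword, with message $V_0$ and posterior $\pi_Y$. The posterior in the zero-word experiment has the law of $\pi_Y(\cdot+V_0)$, and the same holds jointly with $\tilde Y$.

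**(a)** Given $Y$, the message $V_0$ has the same law as a fresh sample from $\pi_Y$. Moreover, the law of a measure recentered at a sample from itself does not change if the measure is first translated. These two facts give (a).

**(b)** We have $\mathbb E[1/\pi_Y(V_0)]\le2^b$. Apply the inequalities of Jensen and Markov.

**(c)** Let $Y^\circ$ be $Y$ with the resampled coordinates erased. Let $Y'$ fill the erasures with independent $N(0,1)$ variables. Given the codeword, the $\chi^2$-divergence of $Y'$ from $Y$ is $(1+(e-1)t^2)^n-1\le C\tau^2$. Hence the laws of $(V_0,Y')$ and $(V_0,Y)$ are within $C\tau$ in total variation.

The predictor $y\mapsto(1-\frac\tau2)\pi_y+\frac\tau22^{-b}$ has logarithmic loss at most $b+\log(2/\tau)$. Applying it to $Y'$ bounds the conditional entropies:
$$H(V_0|Y^\circ)\le H(V_0|Y')\le H(V_0|Y)+C\tau\big(b+\log(2/\tau)\big)\le H(V_0|Y)+Cb\sqrt\tau .$$
The difference $H(V_0|Y^\circ)-H(V_0|Y)$ equals $\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_{Y^\circ})$. Pinsker's inequality therefore gives
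$$\mathbb E\Big|\frac{\pi_{Y^\circ}(V_0)}{\pi_Y(V_0)}-1\Big|\le\mathbb E\|\pi_Y-\pi_{Y^\circ}\|_1\le C\sqrt b\,\tau^{1/4}.$$
The same holds with $\tilde Y$ in place of $Y$. The triangle and Markov inequalities finish the proof. ∎

## Appendix C: Proof of Lemma 3

Put $\eta=N^{-40}$ and $\Lambda=(N+1)^{18}$. For large $N$,
$$m\le2N^3,\qquad mw\le\Lambda/2,\qquad N^{198}\le D\le N^{215}.$$
The uncoded bits give $\bar H_a\ge cN^{300}>mD$, so every $r_a$ is positive. Write $G_a=H_a-r_a$.

**Step 1: Decomposition.** Let $\Pi$ be the posterior of the product code before any checks are imposed. It is a product measure. Say that a message *passes at $j$* if the first $r_a+j\omega$ checks of each layer $a$ vanish on it. Let $Z_j$ be the $\Pi$-mass of these messages. The new surprisals are $I'_j=\log Z_{j-1}-\log Z_j$.

Splitting according to the first nonzero layer gives
$$Z_j=\sum_{a=0}^mM_{a,j}B_{a,j}(\Pi^a),\qquad\log M_{a,j}=-\sum_{b\le a}H_b-\sum_{b>a}(r_b+j\omega).\tag{2}$$
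Here $B_{m,j}=1$, and for $a<m$ and a measure $\varrho$ on $\{v_{\le a}=0\}$,
$$B_{a,j}(\varrho)=2^{\sum_{b>a}(r_b+j\omega)}\,\varrho(v_{a+1}\ne0,\ v\text{ passes at }j).$$
The prefactor is the reciprocal of the probability that a given such $v$ passes. Consequently
$$\mathbb E_{\rm checks}|B_{a,j}(\varrho)-B_{a,j}(\varrho')|\le\|\varrho-\varrho'\|_1.\tag{3}$$

**Step 2: Removing one copy.** Fix a copy $i$. Call the other copies, together with the uncoded bits, *the rest*. Let $\Pi_-$ be its posterior and $\hat H_a^-$ its centered surprisals, and put $T=\hat H_1^-$. Then
$$\|T\|_2^2\le ks^2+CN^{300}.\tag{4}$$
For $a<m$ and a message $v$ of the rest in the support of $\Pi_-^a$, define
$$\Theta_a(v)=\min_{b>a}\frac{-\log\Pi_-^a(v_{\le b})-(r^0_{a+1}+\dots+r^0_b)}{b-a},$$
where $\Pi_-^a(v_{\le b})$ is the marginal probability of that prefix. Call the rest *typical* if the following hold.

- **T1:** $|\hat H_a^--T|\le D/16$ for all $a$.
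- **T2:** $\Pi_-^a(|\Theta_a-z|\le\Lambda)\le\eta^3$ for all $a<m$ and $z\in\mathbb R$.
- **T3:** $\Pi_-^a(\Theta_a\ge\Theta_a(0))\ge\eta$ for all $a<m$.

We claim that, conditionally on the code and both observations of copy $i$, the rest is typical with probability at least $1-CN^{-29}$.

For T1, use fourth moments of independent centered sums, together with G2 and Lemma 2(b). The failure probability is at most
$$Cm\,(k^2N^{-40}s^4+kw^4+N^{600})/D^4\le CN^{-29}.$$

For T2, except with exponentially small probability, every layer has at least $cN^{300}$ uncoded bits with observation in $[1,2]$. Under the posterior, the surprisals of these bits are independent and bounded, with variances at least $c$. By the Berry–Esseen theorem, for $V\sim\Pi_-^a$ the variable $-\log\Pi_-^a(V_{\le b})$ lies in a given interval of length $2m\Lambda$ with probability at most $Cm\Lambda N^{-150}$. Summing over $b$ gives $CN^{-126}\le\eta^3$.

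For T3, condition on all the codes. By Lemma 2(a), the quantity in T3 has the law of $\Pi_-^a(\Theta_a\ge\Theta_a(V))$ with $V\sim\Pi_-^a$. This is below $\eta$ with probability at most $\eta$. A union bound over $a$ proves the claim.

Call the rest *quiet* if none of the $mN^{300}$ uncoded bits is resampled and each of its copies satisfies $\|\pi^a-\tilde\pi^a\|_1\le\eta^3/k$ and $|I_a-\tilde I_a|\le\eta^3/k$ for all $a$. This event is independent of copy $i$. By Lemma 2(c), it fails with probability at most
$$Ck^2m\eta^{-3}\sqrt{mw}\,N^{-1000}+mN^{300}t\le N^{-29}.$$

**Step 3: The checks.** Fix everything except the checks, and suppose the rest is typical. Write $z=U+j\omega$, and set
$$\beta_{a,j}=\Pi_-^a(\Theta_a>z+\Lambda)\quad(a<m),\qquad\beta_{m,j}=1.$$
Let $\varpi$ be any law on the messages of copy $i$ with $v_{\le a}=0$. We claim that
$$\Pr_{\rm checks}\big(|B_{a,j}(\varpi\otimes\Pi_-^a)-\beta_{a,j}|>\eta^2\big)\le C\eta.\tag{5}$$
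Let $n_b=\sum_{a<b'\le b}(r_{b'}+j\omega)$. Split the messages with $v_{a+1}\neq0$ into three classes, according to the value of $\Theta_a$ on their component in the rest.

*Case $\Theta_a<z-\Lambda$.* For some $b$, the prefix in the rest has probability at least $2^{\Lambda-n_b}$. Including copy $i$, there are at most $2^{mw+n_b-\Lambda}$ such prefixes. Each passes its checks with probability $2^{-n_b}$. This class therefore contributes nothing, except with probability $m2^{-\Lambda/2}$.

*Case $|\Theta_a-z|\le\Lambda$.* By T2, the mean contribution is at most $\eta^3$. The contribution exceeds $\eta^2/2$ with probability at most $2\eta$.

*Case $\Theta_a>z+\Lambda$.* For every $b>a$, the prefix $v_{\le b}$ has probability at most $2^{-n_b-\Lambda}$. In particular, excluding $v_{a+1}=0$ removes mass at most $2^{-\Lambda}$, so the mean contribution is within $2^{-\Lambda}$ of $\beta_{a,j}$.

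Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So two messages of this class that differ in layer $a+1$ pass independently. If they agree exactly through layer $b>a$, their joint passing probability is $2^{n_b}$ times the product of the individual ones. The variance is thus at most $\sum_{b>a}2^{n_b}2^{-n_b-\Lambda}\le m2^{-\Lambda}$. Chebyshev's inequality completes the proof of (5).

Take $\varpi$ to be the conditional posterior of copy $i$. A union bound shows that, with probability at least $1-CN^{-34}$,
$$|B_{a,j}(\Pi^a)-\beta_{a,j}|\le2\eta^2\quad\text{for all }a,j.\tag{6}$$
If the rest is also quiet, then $\|\Pi_-^a-\tilde\Pi_-^a\|_1\le\eta^3$. By (3) and (5), the bound (6) then holds for $\tilde\Pi^a$ as well, with the same probability bound and **the same numbers** $\beta_{a,j}$.

**Step 4: A formula for the new surprisals.** Suppose the rest is typical, copy $i$ has total surprisal at most $\Lambda$, and (6) holds. By T1,
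$$\big|G_a-\big(T-U+(a-\tfrac{m+1}2)D\big)\big|\le D/10.\tag{7}$$
Hence $G_a$ increases in $a$ by steps of at least $0.8D$. Suppose also that
$$|G_a-j\omega|\ge N/2\quad\text{for all }a\text{ and }0\le j\le m'.\tag{8}$$
Let $a(j)=\#\{a:G_a<j\omega\}$. Since $\log(M_{a-1,j}/M_{a,j})=G_a-j\omega$, the weight $M_{a(j),j}$ exceeds every other weight in (2) by a factor of at least $2^{N/2}$. Its logarithm is $-\sum_a\min(H_a,r_a+j\omega)$.

Put $\beta_j=\beta_{a(j),j}$. If $a(j)<m$, then $H_b-r_b^0>U+j\omega$ for every $b>a(j)$. Removing copy $i$ shows that $\Theta_{a(j)}(0)\ge U+j\omega-\Lambda$. So T2 and T3 give $\eta/2\le\beta_j\le1$, which also holds when $a(j)=m$.

It follows from (2) and (6) that $Z_j=M_{a(j),j}\,\beta_j\,(1+O(\eta))$. Writing $[x]_0^\omega$ for $x$ clipped to $[0,\omega]$, we obtain
$$I'_j=\sum_{a=1}^m[G_a-(j-1)\omega]_0^\omega+\log\frac{\beta_{j-1}}{\beta_j}+O(\eta).\tag{9}$$
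Summing over $j$ gives $I'\le mm'\omega+O(\log N)\le N^{18}$.

**Step 5: Verification of G1 and G2.** Take $i=1$. Let $\mathcal G$ be the event that the rest is typical, copy 1 has total surprisal at most $\Lambda$, (6) holds, and no $G_a$ lies in $[-N,m'\omega+N]$. The randomness of $U$ makes the last condition fail with probability at most $CN^{14}/D$. With Lemma 2(b) and Steps 2–3, this gives $\Pr(\mathcal G^c)\le CN^{-29}$.

On $\mathcal G$, formula (9) gives $I'_j=\omega\,\#\{a:G_a>0\}+O(\log N)$ for every $j$. By (7), this count is within $|T|/D+C$ of $m/2-U/D$. The latter number lies in $[0,m]$ and is determined by the choices defining the new code. Off $\mathcal G$, Lemma 2(b) gives
$$\|I'_j1_{\mathcal G^c}\|_2\le m\omega\Pr(\mathcal G^c)^{1/2}+C\le C.$$
Using (4), we conclude that
$$\|\hat I'_1\|_2\le s':=\omega(\delta^{-1}+C),\qquad\|\hat I'_j-\hat I'_1\|_2\le C\log N\le N^{-10}s',$$
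where we take $C\ge1$. This proves G2. Since $s'\le N^{14}$ and $m'm\omega\le2N^{17}$, G1 also holds.

**Step 6: Verification of G3.** Fix $j\in\{1,\dots,m'\}$. Let $E_{i,\ell}$ be the event that:

- copy $i$ has its jump event in layer $\ell$;
- the rest is typical and quiet;
- $(j-1)\omega+N\le G_\ell\le j\omega-N$;
- (6) holds for both observations.

These events are disjoint. For different $i$, this is because a copy in a quiet rest cannot jump. For the same $i$ and different $\ell$, it follows from (7).

On $E_{i,\ell}$ we have $|\tilde G_\ell-G_\ell|\le2$ and $|\tilde G_a-G_a|\le\Lambda+1$ for all $a$. Thus both sequences are increasing and satisfy (8), with the same indices $a(\cdot)$. Step 4 applies to both observations with the same numbers $\beta_0,\dots,\beta_{m'}$. Only the $\ell$-th clipped term in (9) changes, and it stays in its linear range. Hence
$$\tilde I'_j-I'_j=\tilde H_\ell-H_\ell+O(\eta)=\tilde I^{(i)}_\ell-I_\ell^{(i)}+O(\eta),$$
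and $I',\tilde I'\le N^{18}$. So $E_{i,\ell}$ implies the new jump event in layer $j$, with tolerance $\alpha+N^{-2}$.

It remains to add up the probabilities. Call $\ell$ *admissible* if
$$|T+(\ell-\tfrac{m+1}2)D|\le mD/4-D/8.$$
This depends only on the rest. For an admissible $\ell$, given the first two conditions of $E_{i,\ell}$, (7) shows that at least $\omega-2N$ of the at most $mD/2+1$ values of $U$ satisfy the third. Therefore
$$\Pr(E_{i,\ell})\ge q\,\big(\Pr(\ell\text{ admissible})-CN^{-29}\big)\,\frac{\omega-2N}{mD/2+1}\,(1-CN^{-34}).$$

By (4), $\Pr(|T|>mD/8)\le128/(m\delta)^2$. If $m=1$, the only layer is thus admissible with probability at least $1/2$. If $m>1$, then with probability at least $1-CN^{-2}$ there are at least $m/2-2$ admissible layers. In both cases their expected number is at least $(1-CN^{-2})m/2$.

Summing over $i$ and $\ell$ proves G3 with
$$q'=(1-CN^{-2})\frac{kq\omega}D=(1-CN^{-2})\frac{\sqrt k\,q\,\omega}{\delta s}.$$
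Since $s'=\omega(1+C\delta)/\delta$ and $n'\le(1+N^{-2})kn$, the lemma follows. ∎

## Appendix D: Proof of Lemma 4

A single uncoded bit has $I=\log(1+e^{-2Y})$ with $Y\sim N(1,1)$. For every large $N$, it is $N$-good with parameters $(C,ct,\frac14)$.

Fix a large absolute constant $N_0$. Given a large $n$, let $N_1$ be maximal with $\prod_{N=N_0}^{N_1}N^{400}\le n/2$. Since $2^{N_1-N_0}\ge(N_1+1)^{400}$ for large $n$, we can choose $k_N\in\{N^{400},2N^{400}\}$ with product in $[n/4,n/2]$. Starting from one bit, run the stages $N=N_1,N_1-1,\dots,N_0$. The final length lies in $[n/4,n]$.

Put $t=c_0/\sqrt n$. The input length $n_N$ of stage $N$ satisfies
$$t\sqrt{n_N}\le c_0\prod_{i=N_0}^Ni^{-200}.$$
The product decays faster than any power of $N$. So a small absolute constant $c_0\le1$ makes the right side at most $N^{-4000}$ for every $N\ge N_0$. The tolerance stays below $\frac14+\sum_{N\ge N_0}N^{-2}\le\frac12$. Thus Lemma 3 applies at every stage.

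Only the first stage has $m=1$, and every later stage loses a factor $1-O(N^{-2})$. The final code therefore has $q\ge c\,t\sqrt n\ge c$, with constants independent of $n$.

On the jump event in layer 1, the numbers $\pi(v_1=0)$ and $\tilde\pi(v_1=0)$ differ by at least $2^{-N_0^{18}}(1-2^{-1/2})$. Also, $\pi(v_1=0)$ is the average of the posterior means of $(-1)^\chi$ over all linear functionals $\chi$ of $v_1$. By Jensen's inequality, some realization of the code and some $\chi$ satisfy $\mathbb E(\varphi(Y)-\varphi(\tilde Y))^2\ge c$. This $\chi$ is necessarily nonzero on the code. By symmetry, the expectation is the same for every transmitted word. ∎

## Appendix E: Proofs of Lemma 5 and Theorem 2

We use two operations on pairs of laws. The *product* samples every block with the same bit $b$. The *parity* draws uniform bits with sum $b$ and samples each block with its own bit. Both operations preserve coset pairs.

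The parity of pairs $(1\pm\varphi_i)P_i$ is $(1\pm\bigotimes_i\varphi_i)\bigotimes_iP_i$. It therefore multiplies total variations, and it multiplies the quantities $\int\varphi_i^2\,dP_i$.

**Lemma 5.** Take a code from Lemma 4, of a length to be chosen, and write its coset pair as $P_b=(1+(-1)^b\varphi)P$. On $L^2(P)$, let $\mathsf Tf(y)=\mathbb E[f(\tilde Y)\mid Y=y]$.

Given the codeword $X$ and the erased observation $Y^\circ$, the variables $Y,\tilde Y$ are independent and identically distributed. So $\mathsf T$ is a self-adjoint Markov operator with $0\preceq\mathsf T\preceq1$. For 1-Lipschitz $f$, the Gaussian Poincaré inequality in the erased coordinates gives
$$\langle f,(1-\mathsf T)f\rangle=\mathbb E\operatorname{Var}(f(Y)\mid X,Y^\circ)\le t\,\mathbb E\|\nabla f(Y)\|_2^2\le t.$$
Define probability measures $P'_b=(1+(-1)^b\mathsf T\varphi)P$. Kantorovich duality and the Cauchy–Schwarz inequality give
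$$\mathsf W_1(P_b,P'_b)=\sup_{\mathrm{Lip}(f)\le1}\langle f,(1-\mathsf T)\varphi\rangle\le\sqrt t.$$
Put $\theta=\|\varphi\|^2$ and $\theta'=\|\mathsf T\varphi\|^2$. Then
$$\theta'\le\langle\varphi,\mathsf T\varphi\rangle=\theta-\tfrac12\mathbb E(\varphi(Y)-\varphi(\tilde Y))^2\le\theta-c.$$
In particular, $\theta\ge c$ and $\theta'/\theta\le1-c$.

Let $r$ be the least integer with $3\lambda(1-c)^r\le1/32$, and let $k=\lceil2\lambda\theta^{-r}\rceil$. Then $kr\le A:=C\lambda^C$ and $k\theta'^r\le1/32$. Take the parity of $r$ copies, and then the product of $k$ copies of the result. This turns $P_b$ into a law $Q_b$ and $P'_b$ into a law $Q'_b$, with $\mathsf W_1(Q_b,Q'_b)\le A\sqrt t$.

The Hellinger affinity of a pair $(1\pm\phi)P$ is $\int\sqrt{1-\phi^2}\,dP$, which lies between $1-\|\phi\|^2$ and $1-\|\phi\|^2/2$. Affinities multiply under products, and an affinity $a$ implies $1-a\le\mathrm{TV}\le\sqrt{1-a^2}$. Hence
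$$\mathrm{TV}(Q_0,Q_1)\ge1-e^{-k\theta^r/2}\ge1-e^{-\lambda},\qquad\mathrm{TV}(Q'_0,Q'_1)\le\sqrt{2k\theta'^r}\le\tfrac14.$$

Glue a maximal coupling of $Q'_0,Q'_1$ to the two optimal $\mathsf W_1$ couplings. By Markov's inequality, the resulting samples of $Q_0,Q_1$ are within $16A\sqrt t$ with probability at least $1-\frac14-\frac18-\frac18=\frac12$. Using Lemma 4 with length bound $\lfloor n/A\rfloor$ finishes the proof. ∎

**Theorem 2.** Let $J=\lceil(\log d)^2\rceil$. For $1\le j\le J$, apply Lemma 5 with
$$\lambda_j=j+\ln(2/\varepsilon),\qquad n_j=\lfloor d/(4j^2)\rfloor.$$
This is allowed when $d\ge d_0(\varepsilon)$. The coupling of block $j$ has distance at most $C_\varepsilon j^Cd^{-1/4}$ with probability at least $\frac12$. Call the block *close* when this happens.

Let block $J+1$ be the repetition code of length $\lceil2\ln(2/\varepsilon)\rceil$. Its two laws have affinity at most $\varepsilon/2$, and a translation couples them at distance at most $C_\varepsilon$. Declare this block always close.

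Take the parity of all the blocks, and pad it to length $d$ with constant codeword coordinates. Its total variation is at least $1-\sum_je^{-\lambda_j}-\varepsilon/2\ge1-\varepsilon$.

To couple the two laws, draw the coupled pairs $(Y_j^0,Y_j^1)$ independently, and let $j^*$ be the first close block. Independently draw a uniform bit vector $b$ of even parity, and obtain $b'$ by flipping bit $j^*$. Given all the pairs, $b'$ is uniform among vectors of odd parity. Thus $(Y_j^{b_j})_j$ and $(Y_j^{b'_j})_j$, with common padding, have the required laws.

These vectors differ only in block $j^*$, and $\Pr(j^*\ge j)\le2^{1-j}$. Therefore
$$\mathsf W_p^p\le\sum_{j=1}^J2^{1-j}\big(C_\varepsilon j^Cd^{-1/4}\big)^p+2^{-J}C_\varepsilon^p\le C_{\varepsilon,p}^p\,d^{-p/4}.\qquad∎$$

## Appendix F: Proofs of Corollaries 1 and 2

**Corollary 1.** The lower bound on the infimum follows from Theorem 1 and $\mathsf W_1\le\mathsf W_p$. For the upper bound, apply Theorem 2 in $\lfloor\min(d,M^2/\sigma^2)\rfloor$ coordinates and set the remaining feature coordinates to zero. ∎

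**Corollary 2.** Insert Theorem 1 into Lemma 1 and average over $s$. The bound follows from the concavity and monotonicity of $\Psi$, together with
$$\sum_s\lambda^{(s)}\mathsf W_1(P^{(u)},P^{(s)})\le\mathsf W_2(P^{(u)},\rho)+\sqrt{\mathsf L_{bary}}.$$

For the converse, take $\mu,\nu$ from Theorem 2 in dimension $d-1$, with total variation at least $1-\varepsilon/2$. Choose a set $E$ with $\mu*\gamma_\sigma(E)\le\varepsilon/2$ and $\nu*\gamma_\sigma(E)\ge1-\varepsilon/2$.

Let the first $d-1$ input coordinates have law $\mu$ in every seen domain and law $\nu$ in the unseen domain. Let $x_d$ be independent and uniform on $\{0,A\}$. In every domain, the labeling rule is $x_d/A$ clipped to $[0,1]$, so $K=1/A$ and $\zeta^{(s)}=0$. Take the absolute loss, and let $f$ and $\psi$ be the identity. Then $\mathsf L_{bary}=0$ and $\mathsf W_2(\rho,P^{(u)})\le C_\varepsilon\sigma d^{-1/4}$.

Let $g$ output $1\{z_d>A/2\}$, flipped when $(z_1,\dots,z_{d-1})\in E$. The reconstruction terms sum to at most $2\sigma\sqrt d/A$. As $A\to\infty$, the seen risks tend to a limit at most $\varepsilon/2$, and the unseen risk tends to a limit at least $1-\varepsilon/2$. Any sufficiently large $A$ gives the required instance. ∎

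## References

[1] B. Lyu, T. Nguyen, P. Ishwar, M. Scheutz, S. Aeron. Barycentric-alignment and reconstruction loss minimization for domain generalization. arXiv:2109.01902.

[2] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 2016.

[3] Y. Polyanskiy, Y. Wu. Dissipation of information in channels with input constraints. arXiv:1405.3629.

[4] Z. Goldfeld, K. Greenewald. Gaussian-smooth optimal transport: metric structure and statistical efficiency. arXiv:2001.09206.

[5] M. Chae, S. G. Walker. Wasserstein upper bounds of the total variation for smooth densities. *Statist. Probab. Lett.*, 2020.

[6] H.-B. Chen, J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. arXiv:2005.00738.

[7] J. Jung, C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

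[8] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 1993.

[9] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[10] E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures Algorithms*, 2003.

[11] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[12] B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.*, 1985.

[13] A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

[14] I. Berman, A. Degwekar, R. D. Rothblum, P. N. Vasudevan. Statistical difference beyond the polarizing regime. *TCC*, 2019.
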